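# An Exact Condition for Least Absolute Deviation Estimation of Many Weak Components in the 2-dimensional Sinusoidal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The least absolute deviation (LAD) estimator of a 2-dimensional sinusoidal model is known to be strongly consistent and asymptotically normal when the number of components and their amplitudes are fixed. We let the number of components grow almost as fast as the cube root of the sample size $n$, let the amplitudes tend to zero at arbitrary and different rates, and assume no moments of the noise. For separated true frequencies, we prove that the global LAD estimator locates every frequency with probability tending to one if and only if
$$\sum_k\Phi\big(\sqrt{2\log n+2\log\log n}-a_k\big)\to0,$$
where $a_k$ is the normalized amplitude of component $k$. Under this condition, any finite collection of estimated components is asymptotically normal. No separation is imposed on the fitted frequencies. We also obtain almost sure rates that are uniform over the components.

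**Keywords:** 2-dimensional sinusoidal model; asymptotic normality; growing model order; heavy tailed noise; least absolute deviation estimator; strong consistency; threshold effect

## 1 Introduction

We study the model
$$y(t,s)=\sum_{k=1}^p\Big(A_k^0\cos(\lambda_k^0t+\mu_k^0s)+B_k^0\sin(\lambda_k^0t+\mu_k^0s)\Big)+\epsilon(t,s),\qquad t\in[T],\ s\in[S].\tag{1}$$
The order $p$ is known. The amplitudes $A_k^0,B_k^0$ and the frequencies $\omega_k^0=(\lambda_k^0,\mu_k^0)\in\Omega=[0,\pi]^2$ are to be estimated from the $n=TS$ observations.

Francos et al. (1993) used such sums to describe textures. Rao et al. (1994) and Kundu and Mitra (1996) developed the likelihood and least squares theory for the complex version of the model. In one dimension, LAD estimation was studied by Kim et al. (2000), Li and Song (2009), and recently Naik and Kundu (2026), whose consistency theorem assumes a finite first moment. The closest work is that of Roy, Mitra and Archak (2023). They give strong consistency and asymptotic normality of the LAD estimator in (1) for fixed parameters and noise with finite variance. As far as we know, the existing LAD theory keeps $p$ fixed and does not determine how weak a component may be.

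A weak component can be displaced in the fit by a peak of the noise. For Gaussian likelihood this threshold effect was described by Rife and Boorstyn (1974) and Quinn and Kootsookos (1994). Kliger and Francos (2005) studied 2-dimensional least squares fits with surplus components, and Li and Tang (2016) gave sufficient conditions for frequency recovery by atomic norm regularization. Sharp recovery boundaries are known for variable selection from a finite dictionary in Gaussian noise (Genovese et al., 2012; Butucea et al., 2018), and our Corollary 4.3 has the same form as theirs.

In this paper we find the exact condition under which the LAD estimator recovers all components of (1), for $p$ up to $n^{1/3}$ apart from a logarithmic factor. The same condition gives asymptotic normality, and for bounded $p$ it is also necessary for it. The limit theorems of Roy et al. are recovered without their moment assumption.

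The main difficulty is that a fit which misses $j$ components must be compared with a correct fit to accuracy $o(j)$, although both have $4p$ parameters and the fitted frequencies may cluster arbitrarily. Lemmas A.3, A.5 and A.6 provide this comparison.

Section 2 states the assumptions. Sections 3 and 4 treat one and several components. Section 5 evaluates the threshold numerically, and Section 6 concludes. The proofs are in the Appendix.

## 2 LAD method and model assumptions

Write $x=(t,s)$ and $\theta_k=(A_k,B_k,\lambda_k,\mu_k)$. The LAD estimator is any measurable global minimizer of
$$Q_{T,S}(\theta)=\frac1n\sum_x\Big|y(x)-\sum_{k=1}^p\big(A_k\cos(\omega_k\cdot x)+B_k\sin(\omega_k\cdot x)\big)\Big|$$
over $(\mathcal K\times\mathcal K\times\Omega)^p$. Limits are taken as $\min(T,S)\to\infty$. The order, the true parameters and $\mathcal K$ may depend on $(T,S)$.

Frequencies are compared in the distance
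$$d(\omega,\omega')=\max\{T|\lambda-\lambda'|,\ S|\mu-\mu'|\},$$
with differences reduced modulo $2\pi$ to $[-\pi,\pi]$. Adjacent Fourier frequencies are thus at distance $2\pi$.

**Assumption 1.** Each $\rho_k=\sqrt{(A_k^0)^2+(B_k^0)^2}$ is positive. The set $\mathcal K$ is a compact subset of $[-n^b,n^b]$ for a fixed $b\ge0$. It contains the $n^{-1/4}$-neighbourhoods of $0$ and of all $A_k^0,B_k^0$.

**Assumption 2.** The $\epsilon(t,s)$ are i.i.d. with a fixed distribution function $G$, and $G(z)=\frac12+gz+O(z^2)$ as $z\to0$ for some $g>0$.

**Assumption 3.** Each $\omega_k^0$ is at distance at least $1$ from the boundary of $\Omega$, and
$$p^3\le\frac n{\log^{26}n},\qquad \kappa:=\max_k\Big\{\frac1{d(\omega_k^0,-\omega_k^0)}+\sum_{l\ne k}\frac1{d(\omega_k^0,\omega_l^0)}\Big\}\le\frac1{\log^{26}n}.$$

Assumption 2 covers normal, Laplace, Cauchy and slash noise. The bound on $\kappa$ holds if the points $\pm\omega_k^0$ are at least $C\sqrt p\log^{26}n$ apart, for a suitable absolute constant $C$. The exponent 26 has not been optimized.

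Put
$$a_k=g\rho_k\sqrt{2n},\qquad u=2\log n+2\log\log n .$$
Label the fitted components so as to minimize $\max_kd(\hat\omega_k,\omega_k^0)$, and define the recovery event
$$\mathcal R=\Big\{\max_kd(\hat\omega_k,\omega_k^0)\le2\pi\Big\}.$$
With $A=A_k^0/\rho_k$ and $B=B_k^0/\rho_k$, let
$$\Sigma_k=\begin{pmatrix}1/2&0&B/4&B/4\\0&1/2&-A/4&-A/4\\B/4&-A/4&1/6&1/8\\B/4&-A/4&1/8&1/6\end{pmatrix},\qquad D_k=\sqrt n\,\mathrm{diag}(1,1,\rho_kT,\rho_kS).$$
The standardized error of component $k$ is $R_k=2g\,\Sigma_k^{1/2}D_k(\hat\theta_k-\theta_k^0)$. The standard normal distribution function is denoted by $\Phi$.

## 3 Asymptotic results for one component

Let $p=1$ and fix $\omega_1^0\in(0,\pi)^2$. Assumption 3 then holds automatically.

**Theorem 3.1.** Under Assumptions 1 and 2, if $a_1^2/\log n\to\infty$, then $|R_1|=O(\sqrt{\log n})$ almost surely.

**Theorem 3.2.** Under Assumptions 1 and 2,
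$$P(\mathcal R)=\Phi\big(a_1-\sqrt{2\log n}\big)+o(1).$$
Moreover, $R_1\xrightarrow{d}N_4(0,I)$ if and only if $a_1-\sqrt{2\log n}\to\infty$.

*Proof.* These are the cases $p=1$ of Theorems 4.1 and 4.2, since $\sqrt u-\sqrt{2\log n}\to0$. ∎

## 4 Asymptotic results for multiple harmonic components

We begin with strong consistency.

**Theorem 4.1.** Under Assumptions 1–3, if $\min_ka_k^2/\log n\to\infty$, then
$$\max_{k\le p}|R_k|=O(\sqrt{\log n})\quad\text{almost surely}.$$

*Proof.* See Appendix A.4. ∎

The next theorem is the main result.

**Theorem 4.2.** Let Assumptions 1–3 hold, and put
$$\Xi=\sum_{k=1}^p\Phi(\sqrt u-a_k).$$

(a) $P(\mathcal R)\to1$ if and only if $\Xi\to0$. If $\Xi\to\infty$, then $P(\mathcal R)\to0$.

(b) If $\Xi\to0$, then for every fixed $q$ and all distinct nonrandom indices $k_1,\dots,k_q$, which may depend on $(T,S)$,
$$(R_{k_1},\dots,R_{k_q})\xrightarrow{d}N_{4q}(0,I).$$

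(c) If $p$ is fixed, then $P(\mathcal R)=\prod_k\Phi(a_k-\sqrt u)+o(1)$, and tightness of $(R_1,\dots,R_p)$ already implies $\Xi\to0$.

*Proof.* See Appendix A.5. ∎

**Corollary 4.3.** Under Assumptions 1–3, suppose that $p=n^{\alpha+o(1)}$ and that $g^2n\rho_k^2/\log n\to\gamma$ uniformly in $k$. Then
$$P(\mathcal R)\to\begin{cases}1,&\gamma>(1+\sqrt\alpha)^2,\\0,&\gamma<(1+\sqrt\alpha)^2.\end{cases}$$

*Proof.* We have $\Xi=n^{\alpha-(\sqrt\gamma-1)_+^2+o(1)}$. Part (a) therefore settles every case except $\alpha=0$, $\gamma<1$. In that case $\Xi\sim p$, and we apply (a) or (c) along subsequences. ∎

For fixed parameters, Assumption 3 can fail only if two frequencies share a coordinate and the grid is extremely elongated. The following statement includes that case.

**Theorem 4.4.** Fix $p$, a compact set $\mathcal K$, amplitudes in its interior with all $\rho_k>0$, and distinct frequencies in $(0,\pi)^2$. Under Assumption 2 alone, $\max_k|R_k|=O(\sqrt{\log n})$ almost surely, and $(R_1,\dots,R_p)\xrightarrow{d}N_{4p}(0,I)$.

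*Proof.* See Appendix A.6. ∎

Undoing the standardization gives the block diagonal covariance matrix of Roy et al. (2023).

## 5 Numerical illustration

For one component, the equation $a_1=\sqrt u$ gives the critical amplitude $\rho^*=g^{-1}\sqrt{u/(2n)}$. The table evaluates this asymptotic formula. Its entries are not simulation results.

| Noise | $g$ | $\rho^*$ for $T=S=100$ | $\rho^*$ for $T=S=300$ |
|---|---|---|---|
| $N(0,1)$ | 0.399 | 0.085 | 0.031 |
| Cauchy | 0.318 | 0.106 | 0.039 |
| Slash | 0.199 | 0.169 | 0.062 |

The one component experiments of Roy et al. have $\rho\approx2.78$, far above these values. Their Cauchy and slash experiments fall outside their finite variance assumption and are covered by Theorem 4.4.

## 6 Conclusion

For separated true frequencies, recovery of all components by the LAD estimator is decided by the single sum $\Xi$. The noise enters this sum only through its density at the median. Whenever recovery holds with probability tending to one, the usual normal limit holds as well, even with polynomially many vanishing amplitudes.

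A cube root restriction on the dimension also occurs in the classical theory of linear LAD regression (He and Shao, 2000). We do not know whether it is necessary here. Our results concern the global minimizer and do not address its computation.

## A Appendix

### A.1 Notation and quoted results

Multiplying the data by $2g$, we may take $g=1/2$. Norms and inner products are unnormalized sums over $[T]\times[S]$. Write $\nu_k=\omega_k^0$. Let $f_k$ be the $k$th true sinusoid, $f_0=\sum_kf_k$, $\hat f$ the fitted signal, and $\hat h=\hat f-f_0$.

The signs $\sigma(x)=\operatorname{sign}\epsilon(x)$ are independent and uniform on $\{\pm1\}$. Define
$$\mathcal L(h)=\sum_x\big(|\epsilon(x)-h(x)|-|\epsilon(x)|\big),\qquad\Lambda(h)=\|h\|^2-2\langle\sigma,h\rangle .$$
The function $\mathcal L$ is convex, and $\hat h$ minimizes it among those $h$ for which $f_0+h$ is admissible.

Put $L=\log^3n$ and $\ell=\log^{25}n$. For large $n$, the points $\pm\nu_k$ are at least $10\ell$ apart. A real sinusoid consists of two exponentials with frequencies $\pm\omega$. For $\omega,\omega'\in\Omega$ we have $d(\omega,-\omega')\ge d(\omega,\omega')$, so separation of real sinusoids implies separation of their exponentials.

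A sum of at most $n$ sinusoids or exponentials is *tame* if its coefficients are at most $n^{b+1}$ in modulus. A quantity is *negligible*, written $\mathrm{ng}$, if it is uniformly $O(n^{-A})$ for every $A$. The constants $c,C>0$ may change from line to line.

We use the Dirichlet kernel bounds
$$\Big|\frac1n\sum_xe^{i\omega\cdot x}\Big|\le\frac\pi{d(\omega,0)},\qquad1-\Big|\frac1n\sum_xe^{i\omega\cdot x}\Big|^2\ge c\min\{1,d(\omega,0)^2\}.\tag{2}$$
The normal hazard rate at $z\ge0$ lies in $[z,z+1]$. Hence, for $z,y\ge0$,
$$\Phi(-z-y)\ge e^{-y(z+y+1)}\Phi(-z),\qquad\Phi\big(-\sqrt{z^2+y}\big)\le e^{-y/2}\Phi(-z).\tag{3}$$
If $X,X'$ are jointly standard normal with correlation $O(\log^{-2}n)$, and $0\le z,z'\le2\sqrt{\log n}$, then
$$P(X>z,X'>z')=(1+o(1))\Phi(-z)\Phi(-z').\tag{4}$$
This follows by comparing densities on $[-5\sqrt{\log n},5\sqrt{\log n}]^2$.

By (2), $\|f_k\|=a_k(1+O(1/\ell))$. Replacing $a_k$ by $\|f_k\|$ changes each term of $\Xi$ with $a_k\le2\sqrt u$ by a factor $1+o(1)$, and the other terms sum to $o(1)$. From now on we therefore write
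$$a_k=\|f_k\|,\qquad e_k=f_k/a_k,\qquad Z_k=\langle\sigma,e_k\rangle .$$

We quote three results.

**(Q1)** (Pinelis, 1994.) For every unit vector $v$ and real $z$, $P(\langle\sigma,v\rangle\ge z)\le C\Phi(-z)$.

**(Q2)** (Chernozhukov et al., 2017, Proposition 2.1.) Let $v_1,\dots,v_N$ be unit vectors with $\|v_i\|_\infty\le C/\sqrt n$ and $N\le n^C$. The probability that $(\langle\sigma,v_i\rangle)_i$ lies in a rectangle differs by $o(1)$ from that for a centred normal vector with the same covariance, uniformly over rectangles.

**(Q3)** The Zariski closure $V$ of the image of a polynomial map $\mathbb C^q\to\mathbb C^n$ of degree at most $N$ is irreducible, has dimension $q'\le q$, and has degree at most $N^q$ (Bézout's inequality; see Heintz, 1983). For $z\in V$, the $2q'$-dimensional volume of $V\cap B(z,r)$ is between $1$ and $\deg V$ times the volume of a ball of radius $r$ in $\mathbb C^{q'}$ (Lelong's lower bound and the degree bound; see Chirka, 1989).

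By comparing volumes of disjoint balls, (Q3) shows that every subset of $V\cap B(0,1)$ has an $\varepsilon$-net of size at most $N^q(5/\varepsilon)^{2q}$, for $\varepsilon\le1$.

### A.2 Deterministic lemmas

For $1\le R\le\ell$, let $\mathcal C_k(R)$ consist of the functions
$$h=\operatorname{Re}\big(ze^{i\omega\cdot x}-z'e^{i\nu_k\cdot x}\big),\qquad z,z'\in\mathbb C,\quad\delta:=d(\omega,\nu_k)\le R .$$
An *atom* with centre $\omega'$ is a function $e^{i\omega'\cdot x}\eta(x)$, where $\eta$ is a sum of at most two exponentials with frequencies within distance $1$ of $0$. Its *size* is $\|\eta\|_\infty$ plus the largest total variation of $\eta$ along a row or column.

**Lemma A.1.** Every $h\in\mathcal C_k(R)$ satisfies
$$\sqrt n\,\big(|z-z'|+(|z|+|z'|)\min(1,\delta)\big)\le C\|h\|.\tag{5}$$
It is a sum of at most four atoms of size at most $C\|h\|/\sqrt n$, with centres within $R$ of $\pm\nu_k$. If $h'\in\mathcal C_l(R)$ and $d(\nu_k,\nu_l)\ge4R$, then
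$$|\langle h,h'\rangle|\le C\|h\|\|h'\|/d(\nu_k,\nu_l).\tag{6}$$

*Proof.* Let $\tilde h=ze^{i\omega\cdot x}-z'e^{i\nu_k\cdot x}$. Projecting orthogonally to $e^{i\nu_k\cdot x}$ and using (2) gives $\sqrt n|z|\min(1,\delta)\le C\|\tilde h\|$. The identity
$$\tilde h=e^{i\nu_k\cdot x}\big[z-z'+z(e^{i(\omega-\nu_k)\cdot x}-1)\big]\tag{7}$$
then gives (5) with $\tilde h$ in place of $h$.

If $\delta\le1$, (7) is one atom of size at most $C\|\tilde h\|/\sqrt n$. Otherwise each of the two exponentials is such an atom. Since $d(\nu_k,-\nu_k)\ge10\ell$, summation by parts gives $|\sum_x\tilde h^2|\le C\|\tilde h\|^2/\ell$. Hence $\|h\|^2\sim\|\tilde h\|^2/2$, which proves the first two claims. Summation by parts for products of atoms gives (6). ∎

We need smooth windows. Fix a probability density on $[-\frac12,\frac12]$ whose Fourier transform is $O(e^{-c\sqrt{|\xi|}})$. Rescale it by $\beta$ and convolve it with the indicator of $[\frac32\beta,1-\frac32\beta]$. The result $\chi_\beta$ vanishes outside $[\beta,1-\beta]$ and equals $1$ on $[2\beta,1-2\beta]$.

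We evaluate $\chi_\beta$ at $t/(T+1)$ or $s/(S+1)$. By Poisson summation, its discrete Fourier transform in $s$ is negligible when $S|\mu|\ge L/\beta$, and likewise in $t$. So if $h,h'$ are tame, and every frequency of $h$ is at distance at least $L/\beta$ from every frequency of $h'$, then
$$\langle(\chi_\beta\otimes\chi_\beta)h,h'\rangle=\mathrm{ng}.\tag{8}$$

The next lemma is a discrete relative of the pointwise inequalities of Kós (2008) and Erdélyi (2017). Its proof uses the classical Blaschke product construction.

**Lemma A.2.** (a) Given $\lambda_1,\dots,\lambda_r$, there are numbers $q_l$, $0\le l\le T/4$, such that
$$\sum_l|q_l|^2\le2rL/T,\qquad\sum_lq_le^{il\lambda_j}=1+\mathrm{ng}\quad(j\le r).$$

(b) A tame sum $h$ of $r$ exponentials satisfies $\|h\|_\infty\le CrL\|h\|/\sqrt n+\mathrm{ng}$.

(c) If $h'$ is another tame sum, with $r'$ frequencies at distance at least $R\ge\ell$ from those of $h$, then
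$$|\langle h,h'\rangle|\le CL^2R^{-1}\sqrt{rr'}\,\|h\|\|h'\|+\mathrm{ng}.$$

*Proof.* (a) If $rL\ge T$, take $q_0=1$ and all other $q_l=0$. Otherwise let $\varrho=e^{-L/T}$ and define
$$1-\sum_{l\ge1}q_lz^l=\prod_{j=1}^r\frac{1-ze^{-i\lambda_j}}{1-\varrho ze^{-i\lambda_j}}.$$
This function vanishes at each $e^{i\lambda_j}$ and has constant modulus $\varrho^{-r/2}$ on $|z|=\varrho^{-1/2}$. Parseval's identity gives
$$\sum_l|q_l|^2e^{lL/T}=e^{rL/T}-1\le2rL/T.$$
The terms with $l>T/4$ are therefore negligible, and we discard them.

(b) Apply (a) forwards or backwards from $t$, so as to stay in $[T]$. Cauchy–Schwarz gives
$$|h(t,s)|^2\le\frac{CrL}T\sum_{t'}|h(t',s)|^2+\mathrm{ng}.\tag{9}$$
Now apply the same inequality in $s$.

(c) Take $\beta=L/R$. By (9) and its analogue in $s$, the squared norm of $h$ on the set where $\chi_\beta\otimes\chi_\beta\ne1$ is at most $C\beta rL\|h\|^2+\mathrm{ng}$. The same holds for $h'$. Combine these bounds with (8). ∎

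The essential feature of the next bound is that it does not depend on the number of terms in $H$.

**Lemma A.3.** Let $H=\sum_{k\in I}h_k$, where $h_k\in\mathcal C_k(\ell)$ is tame and $\|h_k\|\le\tau$. Let $v$ be a tame sum of $r$ exponentials whose frequencies are at distance at least $\ell$ from those of $H$. Then
$$|\langle H,v\rangle|\le C\ell^{-1}(\log n)^9\,\tau\sqrt r\,\|v\|+\mathrm{ng}.$$

*Proof.* Let $\beta_i=2^{-i}L/\ell$ and $c_i=1-\chi_{\beta_i}$. Decompose the indicator of the grid as
$$\chi_{\beta_0}\otimes\chi_{\beta_0}+c_0\otimes\chi_{\beta_0}+\chi_{\beta_0}\otimes c_0+\sum_{i\ge1}\big[c_{i-1}\otimes(c_{i-1}-c_i)+(c_{i-1}-c_i)\otimes c_i\big].$$
Only $O(\log n)$ terms are nonzero. The first makes a negligible contribution to $\langle H,v\rangle$, by (8).

In the other terms, split the factor of the form $c_i$ into its two ends. Up to reflection and interchange of coordinates, each resulting piece is $\varphi(t)\psi(s)$ with $|\varphi|,|\psi|\le1$, where for some $\beta\le L/\ell$:

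- $\varphi$ is monotone and supported on $t\le4\beta(T+1)$;
- the transform of $\psi$ is negligible for $S|\mu|\ge L/\beta$.

Fix such a piece. Divide the $\mu$-circle into equal arcs of length between $L/(\beta S)$ and $2L/(\beta S)$, using a single arc if the circle is shorter. For an arc $J$, let $J^+$ be its union with its two neighbours on each side.

Let $F_J$ be $\varphi\psi$ times the sum of the atoms of $H$ whose centres have second coordinate in $J$. Its Fourier transform is negligible for $\mu\notin J^+$. Summation by parts gives, for all $\lambda$ and $s$,
$$\Big|\sum_tF_J(t,s)e^{-i\lambda t}\Big|\le\frac{C\tau T}{\sqrt n}\sum_{\omega'}\min\Big\{\beta,\frac1{T|\lambda-\lambda'|}\Big\}\le\frac{C\tau T}{\sqrt n}L(\beta+\kappa),\tag{10}$$
where $\omega'=(\lambda',\mu')$ runs over those centres.

To check the last inequality, fix $\mu\in J$ and put $\omega=(\lambda,\mu)$. Each summand is at most $\min\{\beta,2L/d(\omega,\omega')\}$. Let $\nu_*$ be the point of $\{\pm\nu_k\}$ nearest to $\omega$. The atoms belonging to $\nu_*$ contribute $O(\beta)$. An atom belonging to any other point $\nu$ has $d(\omega,\omega')\ge0.4\,d(\nu,\nu_*)$, so these atoms contribute $O(L\kappa)$ in total.

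Let $r_J$ be the number of frequencies of $v$ with second coordinate in $J^+$, so that $\sum_Jr_J\le5r$. Take the sequence $q^J$ of Lemma A.2(a) for their first coordinates, and set
$$E_J(t,s)=\sum_l\overline{q_l^J}\,F_J(t-l,s).$$
This function is supported on the grid. At every frequency of $v$, the transforms of $E_J$ and $F_J$ agree up to a negligible error. Inside $J^+$ this follows from the choice of $q^J$, and outside $J^+$ both transforms are negligible. Hence
$$\langle\varphi\psi H,v\rangle=\Big\langle\sum_JE_J,v\Big\rangle+\mathrm{ng}.$$
The arcs $J^+$ overlap at most five times. Parseval's identity and (10) give
$$\Big\|\sum_JE_J\Big\|^2\le5\sum_J\|E_J\|^2+\mathrm{ng}\le C\sum_J\frac{r_JL}T\,S\,\frac{\tau^2T^2L^2(\beta+\kappa)^2}n+\mathrm{ng}\le\frac{Cr\tau^2L^5}{\ell^2}+\mathrm{ng}.$$
Apply Cauchy–Schwarz and sum over the $O(\log n)$ pieces. ∎

### A.3 Lemmas on the noise

Let $M$ be the maximum of $\langle\sigma,v\rangle^2$ over sinusoids $v$ of unit norm whose frequency $\omega\in\Omega$ satisfies $d(\omega,-\omega)\ge\log n$. For a maximizer $v$, put $f^*=\langle\sigma,v\rangle v$. Then $\Lambda(f^*)=-M$.

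The following estimate is of a classical type; compare Turkman and Walker (1984).

**Lemma A.4.** For every fixed $y>0$, $\limsup P(|M-u|>y)\le Ce^{-y/2}$.

*Proof.* Put $X(\omega,\phi)=\sqrt{2/n}\sum_x\sigma(x)\cos(\omega\cdot x+\phi)$. Use the grid in $(\lambda,\mu,\phi)$ with spacings $(T^{-1},S^{-1},1)/\sqrt{\log n}$. Its cardinality is of order $n\log^{3/2}n$, while
$$\Phi(-\sqrt{u\pm y})\asymp e^{\mp y/2}/(n\log^{3/2}n).$$

*Upper tail.* The gradient of $X$ vanishes at its global maximum. Bernstein's derivative inequality, along the line to a nearest grid point, shows that the grid maximum is at least $(1-C/\log n)\max X$.

By (2), $\operatorname{Var}X=1+O(1/\log n)$ when $d(\omega,-\omega)\ge\log n$. In particular $M\le(1+C/\log n)\max X^2$. At the remaining $(\log n)^{O(1)}$ grid points, the variance is at most $2$. A union bound using (Q1) proves the claim.

*Lower tail.* Restrict the grid to $[1,2]^2\times[0,1]$ and standardize the variables. By (Q2), we may take them to be jointly normal. Let $N$ count those exceeding $z=\sqrt{u-y}$, so that $EN\asymp e^{y/2}$.

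By (3) applied to their sum, two variables with correlation $\varrho$ both exceed $z$ with probability at most $\Phi(-z)e^{-z^2(1-\varrho)/4}$. Up to $O(1/n)$, $\varrho$ is the average of $\cos((\omega-\omega')\cdot x+\phi-\phi')$. There are three cases.

- If $d(\omega,\omega')\le1$, the argument of this cosine is at most $3$ in modulus. The normalized Gram matrix of $1,t/T,s/S$ is uniformly positive definite. Hence $1-\varrho\ge c|k|^2/\log n$, where $k\in\mathbb Z^3$ is the difference of the grid indices.
- If $1<d(\omega,\omega')\le\log^2n$, then $\varrho\le1-c$. Each point has only $(\log n)^{O(1)}$ such neighbours.
- For all other pairs, (4) applies.

Thus $\operatorname{Var}N\le C\,EN+o(1)$, and Chebyshev's inequality gives $P(N=0)\le Ce^{-y/2}+o(1)$. ∎

Say that a class has *gain at most* $\Gamma$ if $|\langle\sigma,v\rangle|\le\sqrt\Gamma\|v\|+\mathrm{ng}$ throughout the class. Then $\Lambda(v)\ge-\Gamma-\mathrm{ng}$ on it.

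Let $\mathcal V_j$ consist of the tame sums of the following form. There are $j$ arbitrary sinusoids, called *free*. In addition, for each $\nu_k$ within $2\ell$ of a free frequency, there may be two sinusoids with frequencies within $\ell$ of $\nu_k$. Such a sum has at most $3j$ terms.

**Lemma A.5.** (a) With probability $1-O(n^{-2})$, for all $m\le5p$, tame sums of $m$ sinusoids have gain at most $Cm\log n$.

With probability tending to one, the following also hold.

(b) Tame sums of three sinusoids with frequencies within $2\ell$ of a single $\nu_k$ have gain at most $0.7\log n$. So do single tame sinusoids with $d(\omega,-\omega)<\log n$.

(c) For every $1\le j\le2p$, the class $\mathcal V_j$ has gain at most $j(M+1)$.

*Proof.* Partition $\Omega$ into $O(n)$ equal rectangular cells with side lengths between $1/2$ and $1$ in the distance $d$. A *pattern* is a multiset of $m$ cells, one for each frequency.

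Fix a pattern. Replace each sinusoid by its Taylor polynomial in the frequency, of order $\lceil\log n\rceil$, about the centre of its cell. For tame sums the error is negligible. The resulting functions lie in a cone which is a polynomial image of $\mathbb R^{4m}$, of degree $O(\log n)$. By (Q3), the unit vectors of this cone have $\varepsilon$-nets of size at most $(C\log n/\varepsilon)^{8m}$.

Chain along nets at the scales $2^{-i}/\log n$, $i\ge0$. Apply Hoeffding's inequality to the first net, and to the normalized increments at stage $i$, at the level
$$y_i=\sqrt{2z+Cm(\log\log n+i)}.$$
With probability at least $1-e^{-z}$, the supremum of $|\langle\sigma,\cdot\rangle|$ over these unit vectors is at most
$$y_0+\frac3{\log n}\sum_{i\ge1}2^{-i}y_i\le\Big(1+\frac C{\log n}\Big)y_0 .$$
Taking $z=Cm\log n$ and a union bound proves (a). For any given family of $N\le(Cn)^m$ patterns, taking $z=\log N+m\log\log n$ shows that the gain is at most
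$$2\log N+Cm\log\log n,\tag{11}$$
except with probability $(\log n)^{-m}$. These probabilities sum to $o(1)$ over the families used below.

For (b), we have $N\le p(\log n)^C$ and $2\log p\le\frac23\log n$.

For (c), we may assume $2\log n\le M\le3\log n$, by Lemma A.4. The class $\mathcal V_j$ has at most $(Cn/j)^j(C\ell^4)^j$ patterns. By (11), its gain is at most $2j\log n$ once $j\ge j_0:=(\log n)^{C'}$, for a large constant $C'$.

Let $j<j_0$. Link two frequencies of $v\in\mathcal V_j$ if their distance is at most $j_0\ell\log^9n$, and write $v=\sum_cv_c$ over the connected clusters. Lemma A.2(c) gives
$$\sum_c\|v_c\|^2\le(1+\log^{-2}n)\|v\|^2+\mathrm{ng}.$$
Each cluster contains some number $i\ge1$ of free terms. If $i=1$, its gain is at most $M$, by (b) or the definition of $M$. If $i\ge2$, it has at most $Cn(\log n)^{Ci}$ possible patterns, so (11) bounds its gain by $2\log n+Ci\log\log n\le iM$.

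By Cauchy–Schwarz, the gain of $\mathcal V_j$ is at most $jM(1+\log^{-2}n)\le j(M+1)$. ∎

**Lemma A.6.** With probability $1-O(n^{-2})$, the following holds simultaneously for all $H$, $v$ and $1\le m\le5p$. Suppose that $H=\sum_{k\in I}h_k$ with tame $h_k\in\mathcal C_k(\ell)$ and $\|h_k\|^2\le\log^3n$. Suppose that $v$ is a tame sum of $m$ sinusoids, that $\|v\|^2\le m\log^4n$, and that its frequencies are at distance at least $\ell$ from those of $H$. Then
$$|2\mathcal L(H+v)-2\mathcal L(H)-\Lambda(v)|\le m/\log n .$$

*Proof.* As in Pollard (1991), put $r_x(z)=|\epsilon(x)-z|-|\epsilon(x)|+\sigma(x)z$. Let $U_x=r_x(H(x)+v(x))-r_x(H(x))$. Then
$$\mathcal L(H+v)-\mathcal L(H)=-\langle\sigma,v\rangle+\sum_xU_x,\qquad|U_x|\le2|v(x)|\,\mathbf 1\{|\epsilon(x)|\le|H(x)|+|v(x)|\}.$$
By (6), Lemma A.2(b) and Assumption 3,
$$\|H\|+\|v\|\le C\sqrt p\log^2n,\qquad\|v\|_\infty\le\frac{Cm^{3/2}\log^5n}{\sqrt n}\le\frac{Cm}{p\log^8n}.$$
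For all real $z$, Assumption 2 gives $\frac d{dz}Er_x(z)=2G(z)-1=z+O(z^2)$ and $P(|\epsilon|\le|z|)\le C|z|$. Consequently,
$$\Big|2\sum_xEU_x-\|v\|^2-2\langle H,v\rangle\Big|\le C\|v\|_\infty(\|H\|+\|v\|)^2\le\frac{Cm}{\log^4n},$$
$$\sum_x\operatorname{Var}U_x\le C\|v\|_\infty\|v\|(\|H\|+\|v\|)\le Cm^2\sqrt{p/n}\,\log^9n\le\frac{Cm^2}{p\log^4n}.$$

The coefficients are polynomially bounded, so the set of pairs $(H,v)$ has an $n^{-2}$-net in the supremum norm of size $e^{Cp\log n}$. Bernstein's inequality on this net gives
$$\Big|\sum_x(U_x-EU_x)\Big|\le Cm/\log^{3/2}n$$
for all $m$, with the required probability. Passing from the net to all pairs costs $O(1/n)$. Finally, Lemma A.3 gives $|\langle H,v\rangle|\le Cm/\log^{12}n$. ∎

### A.4 Proof of Theorem 4.1

Work on the events of Lemmas A.5(a) and A.6. Call $k$ *missed* if no fitted frequency is within $\ell$ of $\nu_k$, and let $j$ be the number of missed indices. For every other $k$, choose one fitted sinusoid $\hat f_k$ with frequency within $\ell$ of $\nu_k$. Exactly $j$ fitted sinusoids remain, and we regard them as free.

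An index that is not missed is *crowded* if a free frequency is within $2\ell$ of $\nu_k$, and *simple* otherwise. Put $h_k=\hat f_k-f_k$, with $\hat f_k=0$ for missed $k$. Then
$$\hat h=\sum_{k\text{ simple or missed}}h_k+v,$$
where $v\in\mathcal V_j$ is the sum of the free sinusoids and the crowded $h_k$. The frequencies of different summands in this display are at least $\ell$ apart.

Fix $\tau\le\log^3n$. Let $I$ consist of the missed indices and the simple indices with $\|h_k\|^2>\tau$. Set
$$H=\sum_{k\text{ simple},\ k\notin I}h_k,\qquad v_1=\hat h-H=v+\sum_{k\in I}h_k .$$
The function $v_1$ has at most $5|I|$ sinusoids, and $f_0+H$ is admissible. We claim that, for a constant $C_1$ independent of $\tau$,
$$\|v_1\|^2\le C_1|I|\log n,\qquad\sum_{k\in I}\|h_k\|^2\le3C_1|I|\log n .\tag{12}$$

This is trivial if $I$ is empty. Otherwise, suppose the first bound fails, and choose $\zeta\in(0,1)$ with $\|\zeta v_1\|^2=C_1|I|\log n$. For large $C_1$, Lemmas A.5(a) and A.6 give $\mathcal L(H+\zeta v_1)>\mathcal L(H)$. Convexity then gives $\mathcal L(\hat h)>\mathcal L(H)$, a contradiction.

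For the second bound, let $w=\chi_{L/\ell}\otimes\chi_{L/\ell}$. By (8), and because $\|h_k\|_\infty\le C\|h_k\|/\sqrt n$,
$$\|v_1\|^2\ge\sum_xwv_1^2\ge\sum_{k\in I}\sum_xwh_k^2-\mathrm{ng}\ge\frac12\sum_{k\in I}\|h_k\|^2-\mathrm{ng}.$$
This proves (12). So far no lower bound on the amplitudes has been used.

Now assume $\min_ka_k^2/\log n\to\infty$ and take $\tau=4C_1\log n$. Every $k\in I$ then has $\|h_k\|^2>\tau$, so (12) forces $I=\emptyset$. Thus every index is simple and $\|h_k\|^2\le\tau$.

By (5), the amplitude errors are $O(\sqrt{\log n/n})$ and $d(\hat\omega_k,\nu_k)=O(\sqrt{\log n}/a_k)$, uniformly in $k$. Since $\sum_{T,S}(TS)^{-2}<\infty$, the Borel–Cantelli lemma completes the proof. ∎

### A.5 Proof of Theorem 4.2

Let $\mathcal G$ be the event on which the conclusions of Lemmas A.5 and A.6 hold and $2\log n\le M\le3\log n$. Then $P(\mathcal G)\to1$, and $\max_k|Z_k|\le0.6\sqrt u$ on $\mathcal G$. We keep the notation of A.4 with $\tau=\log^3n$.

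Let $N$ be the number of $k\in I$ with $\|h_k\|^2>\tau$. Since $|I|\le j+N$, (12) gives
$$N\le Cj/\log^2n.\tag{13}$$

**Step 1: a condition under which nothing is missed.** Suppose that $\mathcal G$ occurs and
$$\min_k(a_k+Z_k)^2\ge M+2.\tag{14}$$
We show that $j=0$. Assume $j\ge1$. Let $I_0$ be the set of missed indices with $a_k^2\le\tau$, so that $|I_0|\ge j-N$. Put
$$F=\sum_{k\in I_0}f_k,\qquad F'=\sum_{k\in I_0}Z_ke_k,\qquad v_2=v+\sum_{k\in I\setminus I_0}h_k\in\mathcal V_{j+2N}.$$
Then $v_1=v_2-F$. The signal $f_0+H+F'$ is admissible, so Lemma A.6 gives
$$\Lambda(v_2-F)\le\Lambda(F')+o(j).$$

By (6) and (12), $\|v_2\|^2\le Cj\log^3n$. Lemma A.3 therefore gives $\langle F,v_2\rangle=o(j)$. By (6) and the bound on $\kappa$,
$$\Lambda(-F)-\Lambda(F')=\sum_{k\in I_0}(a_k+Z_k)^2+o(j).$$
Combining these facts with Lemma A.5(c), we obtain
$$(j-N)(M+2)\le-\Lambda(v_2)+o(j)\le(j+2N)(M+1)+o(j).$$
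Since $NM=o(j)$ by (13), this says $j\le o(j)$. All the error terms are uniform, so this is impossible for large $n$.

**Step 2: changing one component.** Suppose that $\mathcal G$ occurs and $j=0$. Then $N=0$ and every index is simple. Lemma A.6, with $H=\sum_{l\ne k}h_l$, gives uniformly in $k$
$$\Lambda(h_k)\le\Lambda(f-f_k)+o(1).\tag{15}$$
Here $f$ is any admissible sinusoid with $\|f-f_k\|^2\le\log^4n$ whose frequency is at least $2\ell$ from every $\nu_l$, $l\ne k$.

Write $\hat f_k=\|\hat f_k\|\hat e$, where $\hat e$ is a unit sinusoid of frequency $\hat\omega_k$. Let $\perp$ denote projection orthogonally to $e_k$. Then
$$\Lambda(-f_k)-\Lambda(h_k)=2\langle f_k+\sigma,\hat f_k\rangle-\|\hat f_k\|^2\le\big(\langle\hat e,e_k\rangle(a_k+Z_k)+\langle\sigma,\hat e^\perp\rangle\big)^2.\tag{16}$$
Taking $f=(a_k+Z_k)e_k$ in (15), the left side is at least $(a_k+Z_k)^2-o(1)$.

Suppose (14) holds and $d(\hat\omega_k,\nu_k)>2\pi$. Since $T\sin(\pi/T)$ and $S\sin(\pi/S)$ tend to $\pi$, the Dirichlet kernel gives $|\langle\hat e,e_k\rangle|\le1/\pi+o(1)$. Lemma A.5(b) gives $|\langle\sigma,\hat e^\perp\rangle|\le0.6|a_k+Z_k|$. As $1/\pi+0.6<1$, this contradicts (16). Together with Step 1, we have proved:
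$$\text{on }\mathcal G,\ \text{condition (14) implies }\mathcal R.\tag{17}$$

**Step 3: a converse to (17).** For $\alpha\in\mathbb Z_{\ge0}^2$, let
$$\xi_\alpha(x)=n^{-1/2}e^{i\nu_k\cdot x}(t/T)^{\alpha_1}(s/S)^{\alpha_2}.$$
By (5) and (7), every $w\in\mathcal C_k(2\pi)$ has an expansion
$$w=\sum_\alpha\frac{(2\pi)^{|\alpha|}}{\alpha!}\operatorname{Re}(\gamma_\alpha\xi_\alpha),\qquad|\gamma_\alpha|\le C_2\|w\|.\tag{18}$$
Define
$$W_k=C_2\sum_\alpha\frac{(2\pi)^{|\alpha|}}{\alpha!}\,|\langle\sigma,\xi_\alpha^\perp\rangle|.$$
Then $EW_k\le C$. Since $w^\perp$ also belongs to $\mathcal C_k(2\pi)$, we have $|\langle\sigma,w^\perp\rangle|\le W_k\|w^\perp\|$. We claim:
$$\text{on }\mathcal G\cap\mathcal R,\qquad(a_k+Z_k)^2+W_k^2\ge M-1\quad\text{for every }k.\tag{19}$$

This is clear if $a_k^2>\log^3n$. Otherwise we use $f=f^*$ in (15). This is allowed, because $f^*$ has amplitude $O(\sqrt{\log n/n})$ and, by Lemma A.5(b), its frequency is farther than $2\ell$ from every true frequency.

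By (2), $\Lambda(f^*-f_k)=\Lambda(-f_k)-M+o(1)$. So the left side of (16) is at least $M-o(1)$. Its right side is at most $(a_k+Z_k)^2+W_k^2$ by Cauchy–Schwarz. This proves (19).

**Step 4: sufficiency in (a).** Let $\Xi\to0$, so that $\min_ka_k-\sqrt u\to\infty$. Fix $y>0$. By (3), for $a_k\le2\sqrt u$ we have
$$\Phi(\sqrt{u+y}-a_k)\le C_y\Phi(\sqrt u-a_k).$$
The terms with $a_k>2\sqrt u$ sum to $o(1)$. By (Q1), $P(\min_k(a_k+Z_k)\le\sqrt{u+y})\to0$. Lemma A.4 and (17), with $y\to\infty$, give $P(\mathcal R)\to1$.

**Step 5: necessity in (a).** Suppose that $\Xi\ge c_1>0$ along a subsequence. The indices with $a_k>1.6\sqrt u$ contribute at most $p\Phi(-0.6\sqrt u)\le n^{1/3-0.36}$ to $\Xi$, and we discard them. For fixed $y>0$, put
$$z_k=(a_k-\sqrt{u-y})_+,\qquad E_k=\{Z_k\le-z_k\}.$$
By (3),
$$\Phi(-z_k)\ge\tfrac12e^{-0.3y-o(1)}\,\Phi(\sqrt u-a_k).$$
Each $\Phi(-z_k)$ is at most $1/2$. We can therefore choose a set of indices over which $\varsigma=\sum\Phi(-z_k)$ lies in $[c_2e^{-0.3y},1]$, with $c_2>0$ independent of $y$.

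The correlations of the $Z_k$ are $O(\kappa)$. By (Q2), (4) and Bonferroni's inequality, over the chosen set,
$$P\Big(\bigcup_kE_k\Big)\ge\varsigma/2-o(1).$$

For a real unit vector $w$ orthogonal to $e_k$ and for $z>0$, (Q1) and (3) give
$$P(E_k,\ \langle\sigma,w\rangle\ge z)\le P\big(\langle\sigma,zw-z_ke_k\rangle\ge z^2+z_k^2\big)\le Ce^{-z^2/2}\Phi(-z_k).$$
Apply this to the normalized real and imaginary parts of $\pm\xi_\alpha^\perp$ and integrate. We get $E[W_k\mathbf 1_{E_k}]\le C\Phi(-z_k)$, and hence for every $y_1>0$,
$$P\Big(\bigcup_k\big(E_k\cap\{W_k>y_1\}\big)\Big)\le C\varsigma/y_1.\tag{20}$$

Fix $y_1$, independently of $y$, so that the right side is at most $\varsigma/4$. On $\mathcal G\cap E_k$ we have $(a_k+Z_k)^2\le u-y$. If also $W_k\le y_1$ and $\mathcal R$ occurs, then (19) gives $M\le u-y+y_1^2+1$. Lemma A.4 now yields
$$\liminf P(\mathcal R^c)\ge\tfrac14c_2e^{-0.3y}-Ce^{-y/2}$$
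along the subsequence. This is positive for large $y$.

If $\Xi\to\infty$, then for any fixed $y$ and $\varsigma_0$ we can choose the indices so that $\varsigma\in[\varsigma_0,\varsigma_0+1]$. By (Q2), (4) and Chebyshev's inequality, no $E_k$ occurs with probability at most $1/\varsigma_0+o(1)$. Together with (19) and (20), this gives
$$\limsup P(\mathcal R)\le\frac1{\varsigma_0}+\frac{C(\varsigma_0+1)}{y_1}+Ce^{-(y-y_1^2)/2}.$$
Let $y$, then $y_1$, then $\varsigma_0$ tend to infinity. This completes (a).

**Step 6: proof of (b).** Fix $k\in\{k_1,\dots,k_q\}$. Here $a_k\to\infty$ and $P(\mathcal G\cap\mathcal R)\to1$. Taking $f=f_k$ in (15) gives
$$\|h_k\|^2\le2(|Z_k|+W_k)\|h_k\|+o(1),$$
so $\|h_k\|=O_p(1)$. By (5), $D_k(\hat\theta_k-\theta_k^0)=O_p(1)$.

Let $J_k$ be the $n\times4$ Jacobian of the $k$th sinusoid at $\theta_k^0$, and put $X_k=J_kD_k^{-1}$. Its entries are $O(n^{-1/2})$. Summation by parts gives
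$$X_k^\top X_k=\Sigma_k+o(1),\qquad X_k^\top X_l=o(1)\quad(l\ne k).$$
The eigenvalues of $\Sigma_k$ are positive and do not depend on the phase.

Write $\zeta=D_k(\theta_k-\theta_k^0)$, and let $f$ be the sinusoid with parameter $\theta_k$. For $\zeta$ in a bounded set, $f$ is admissible for large $n$. By (7), the remainder $f-f_k-X_k\zeta$ has an expansion of the form (18) with coefficients $O(1/a_k)$. Its norm is thus $O(1/a_k)$, and its inner product with $\sigma$ is $O((|Z_k|+W_k)/a_k)$. Hence, uniformly on bounded sets,
$$\Lambda(f-f_k)=\zeta^\top\Sigma_k\zeta-2\zeta^\top X_k^\top\sigma+o_p(1).$$
Comparing $\hat\theta_k$ in (15) with the minimizer of this quadratic gives
$$R_k=\Sigma_k^{-1/2}X_k^\top\sigma+o_p(1).$$
The Lindeberg central limit theorem proves (b).

**Step 7: proof of (c).** For fixed $p$, the $Z_k$ converge jointly to independent standard normal variables, $W_k=O_p(1)$, and $M=u+O_p(1)$. By (17) and (19),
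$$P(\mathcal R)=P\big(\min_k(a_k+Z_k)>\sqrt u\big)+o(1)=\prod_k\Phi(a_k-\sqrt u)+o(1).$$

Suppose that $(R_1,\dots,R_p)$ is tight. With the labelling of Section 2, each fitted sinusoid is then within $O_p(1)$ of the corresponding $f_k$ in norm.

If some $a_k$ were bounded along a subsequence, we could replace the $k$th fitted sinusoid by $f^*$. By Lemma A.5(a), this would change $\Lambda$ from $O_p(\sqrt{\log n})$ to $-M+O_p(\sqrt{\log n})$. By Lemma A.6 with $H=0$, that contradicts minimality.

Hence all $a_k\to\infty$, and tightness gives $d(\hat\omega_k,\nu_k)=o_p(1)$. Thus $P(\mathcal R)\to1$, and (a) gives $\Xi\to0$. ∎

### A.6 Proof of Theorem 4.4

Here $d(\nu_k,-\nu_k)\ge c\sqrt n$, so Lemma A.1 applies. Lemma A.5(a), and Lemma A.6 with $H=0$, do not use the bound on $\kappa$. The convexity argument for (12) therefore gives $\|\hat h\|^2\le C\log n$ eventually, almost surely.

It follows that $\langle\hat f,f_k\rangle\ge cn$ for each $k$. The fitted amplitudes are bounded, so by (2) some fitted frequency is within a constant distance of $\nu_k$. Since $d(\nu_k,\nu_l)\to\infty$ for $k\ne l$, this matches the fitted and true components one to one. By (6),
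$$\|\hat h\|^2=(1+o(1))\sum_k\|h_k\|^2,$$
and (5) gives the almost sure rate. In particular, $h_k\in\mathcal C_k(2\pi)$ eventually.

Next, $\Lambda(\hat h)\le o(1)$ and $|\langle\sigma,h_k\rangle|\le(|Z_k|+W_k)\|h_k\|$ imply $\|h_k\|=O_p(1)$ for all $k$. By (6) and Lemma A.6 with $H=0$, inequality (15) holds with error $o_p(1)$, uniformly for $D_k(\theta_k-\theta_k^0)$ in bounded sets. Step 6 of A.5 now gives the normal limit. ∎
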